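# Stochastic Multi-Composite Convex Minimization at the Lipschitz Constant of the Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual methods handle a non-smooth term $H(x)=h(Ax)$ at rate $BG/K$, where $B=\|A\|$ and $G$ is the Lipschitz constant of $h$. Subgradient methods pay only $\mathrm{Lip}(H)$, which can be much smaller than $BG$, but converge at rate $1/\sqrt K$. We ask whether the rate $\mathrm{Lip}(H)/K$ is attainable. It is, with a universal constant, when $H$ is a sum of any number of Euclidean norms or scalar Lipschitz convex functions composed with linear maps. Sums of maxima of $n$ affine functions cost an extra factor $\log n$. The algorithm accepts stochastic gradients, applies each linear map and its transpose once per iteration, and learns its dual stepsizes. For terms known only through their proximal operators the answer is negative: the minimax rate of deterministic methods is $\min\{BG/K,\ \mathrm{Lip}(H)/\sqrt K\}$.

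## 1 Introduction

Consider the multi-composite template

$$\min_{x\in\mathbb R^d}\Big[P(x)\triangleq f(x)+g(x)+H(x)\Big],\qquad H(x)\triangleq\sum_{i=1}^p r_i(A_ix).\tag{1}$$

Here $f(x)=\mathbb E_\xi[F(x,\xi)]$ is convex with $L$-Lipschitz gradient. The function $g$ is convex, closed and proper, with a tractable proximal operator. Each $r_i:\mathbb R^{m_i}\to\mathbb R$ is convex and Lipschitz. Graph-guided regression and the overlapping group lasso have this form.

Stacking the $A_i$ into one matrix $A$ and setting $h(w)=\sum_ir_i(w_i)$ turns (1) into the three-composite problem of Zhao and Cevher [1]. In their gap bounds, $H$ enters through the product $BG$, where $B=\|A\|$ and $G$ is the radius of a ball containing $\operatorname{dom}h^*$.

This product depends on how $H$ is written. Replacing $(r_i,A_i)$ by $(r_i(t_i\,\cdot),A_i/t_i)$ preserves $H$, yet it can make $BG$ arbitrarily large. Algorithm 2 of [1] lists a weight for each term among its inputs, but the weights are never chosen or used. This suggests a question.

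*Can the terms be weighted so that the $1/K$ rate depends only on the Lipschitz constant $\mathrm{Lip}(H)$ of their sum?*

### 1.1 Related Works

Let $R$ bound the distance from the starting point to a solution. To our knowledge, the best general rate for (1) is

$$O\big(LR^2/K^2+BGR/K+\sigma R/\sqrt K\big),\tag{2}$$

due to [2] for $g\equiv0$ and to [3] in general; see also [4, 5]. The rate is optimal in terms of $B$ and $G$ [6, 7], which leaves open the case $\mathrm{Lip}(H)\ll BG$. Subgradient-based methods replace the middle term by $\mathrm{Lip}(H)R/\sqrt K$ [8]. For a single maximum of affine functions, entropy smoothing gives $\mathrm{Lip}(H)R/K$ up to a logarithm [9].

Diagonal preconditioners are usually built from row and column sums [10] or chosen to minimize a condition number [11]. Adaptive rules go back to AdaGrad [12]. Our dual stepsize is a blockwise form of its optimistic variant [13, 14]. Existing smooth-case guarantees for coordinatewise rules involve the dimension or a diagonal smoothness matrix [14, 15]. The connection between AdaGrad's regret and Rademacher averages appears in [16].

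For Euclidean terms, the inequality we need is the little Grothendieck inequality [17, 18]. By duality it also yields good fixed weights, as the solution of a semidefinite program. For general terms we need a sublinear version, of the kind studied by Nikishin and Pisier [19, 20], and we give a short direct proof. We have not seen these inequalities used to bound the iteration complexity of (1).

Our treatment of maxima borrows the second-order correction of Steinhardt and Liang [21]. Our lower bound uses the alternating-chain and resisting-oracle technique of Woodworth and Srebro [22]. Their bounds are stated in terms of the Lipschitz constants of the individual terms. We need a new chain, whose sum is much flatter than those constants suggest.

### 1.2 Saddle-Point Reformulation

For $y=(y_1,\dots,y_p)$ with $y_i\in\operatorname{dom}r_i^*$, define

$$\mathcal L(x,y)\triangleq f(x)+g(x)+\sum_{i=1}^p\big[\langle A_ix,y_i\rangle-r_i^*(y_i)\big].$$

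Then $P(x)=\sup_y\mathcal L(x,y)$. Let $Y_i$ be the closure of $\operatorname{dom}r_i^*$. It is compact because $r_i$ is Lipschitz.

### 1.3 Main Contributions

We replace $BG$ in (2) by a multiple of $\mathrm{Lip}(H)$, and we show that this is impossible for black-box terms.

| Terms $r_i$ | Contribution of $H$ to the error | Result |
|---|---|---|
| Euclidean norms, Huber functions, scalar functions | $O(\mathrm{Lip}(H)R/K)$ | Corollary 1 |
| Maxima of $n$ affine functions | $O(\mathrm{Lip}(H)R\log(2n)/K)$ | Theorem 3 |
| Terms with tight geometries of size $\Omega$ (Section 2.1) | $O\big(\mathrm{Lip}(H)R\sqrt{\Omega(1+\log\min\{K,p\})}/K\big)$ | Corollary 1 |
| $A_i=I$, parallel proximal oracles only | $\Theta\big(\mathrm{Lip}(H)R\min\{\sqrt p/K,\,1/\sqrt K\}\big)$ | Theorem 4 |

The first two bounds have no dependence on $p$ or $d$. When $g$ is strongly convex we obtain the corresponding $1/K^2$ terms, without knowledge of $K$, $\sigma$ or any operator norm.

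**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $S_k=k(k+1)/2$. Logarithms are natural, and $\mathrm{prox}_{t\phi}(x)=\arg\min_z\{\phi(z)+\|z-x\|^2/(2t)\}$. Sections S-1 to S-5, after the references, contain the proofs.

## 2 Algorithm

### 2.1 Preliminaries

A *geometry of size* $\Omega>0$ for $r_i$ consists of a seminorm $|\cdot|_i$ on $\mathbb R^{m_i}$ and the Bregman distance $D_i$ of a convex function that is continuously differentiable near $Y_i$. We require

$$\langle u,y-y'\rangle^2\le2|u|_i^2\,D_i(y,y')\quad\text{and}\quad D_i(y,y')\le\Omega\tag{3}$$

for all $u\in\mathbb R^{m_i}$ and $y,y'\in Y_i$. The geometry is *tight* if $|u|_i=\frac12\max_{y,y'\in Y_i}\langle u,y-y'\rangle$. Given a geometry for each term, define

$$\Lambda\triangleq\max_{\|x\|\le1}\sum_{i=1}^p|A_ix|_i .$$

As $t\to\infty$, we have $r_i(tu)/t\to\max_{y\in Y_i}\langle u,y\rangle$. For tight geometries this gives $\sum_i|A_ix|_i=\lim_{t\to\infty}[H(tx)+H(-tx)]/(2t)$, and hence

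$$\Lambda\le\mathrm{Lip}(H).\tag{4}$$

Tightness concerns each $r_i$ separately. It places no condition on the matrices $A_i$ or on how the terms overlap.

**Euclidean geometry.** Suppose $Y_i$ lies in a ball of radius $G_i>0$. Take $|u|_i=G_i\|u\|$, $D_i(y,y')=\|y-y'\|^2/(2G_i^2)$ and $\Omega=2$. This choice is available for every $r_i$. With the smallest such balls, Cauchy–Schwarz gives

$$\Lambda\le B\Big(\sum_iG_i^2\Big)^{1/2}\le BG.\tag{5}$$

The geometry is tight when $Y_i$ equals the ball. This holds for Euclidean norms, Huber functions, distances to compact convex sets, and every non-affine $r_i$ with $m_i=1$. Affine terms can be moved into $f$.

**Entropic geometry.** Let $r_i(u)=\max_{j\in[n]}(u_j+b_j)$, so that $Y_i$ is the probability simplex. Put $\hat y_j=(y_j+1/n)/2$ and take

$$|u|_i=\tfrac12\big(\max_ju_j-\min_ju_j\big),\qquad D_i(y,y')=4\,\mathrm{KL}(\hat y\,\|\,\hat y'),\qquad\Omega=4\log(2n).$$

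We have $|\langle u,y-y'\rangle|\le|u|_i\|y-y'\|_1$, and Pinsker's inequality gives $D_i(y,y')\ge\frac12\|y-y'\|_1^2$. Together with $\hat y'_j\ge1/(2n)$, this proves (3). The geometry is tight.

### 2.2 Overview

Algorithm 1 is an accelerated stochastic primal-dual method in the manner of [2, 3], with a separate dual stepsize for each term.

---

**Algorithm 1** Stochastic Primal-Dual Algorithm with Termwise Dual Stepsizes

**Input:** primal stepsizes $\{\tau_k\}$ and any $\delta>0$.

**Initialize:** $x^0\in\operatorname{dom}g$, $z^0=\bar x^0=x^0$, $\bar y_i^0=y_i^0\in\operatorname{dom}r_i^*$, $V_{i,0}=\delta/(2p\sqrt\Omega)$.

**For** $k=1,\dots,K$:

1. Set $\tilde x^k=(S_{k-1}\bar x^{k-1}+kx^{k-1})/S_k$. Draw $\xi^k$ and let $v^k=\nabla_xF(\tilde x^k,\xi^k)$.
2. For each $i\in[p]$ in parallel, set $\alpha_{i,k}=k\sqrt\Omega/V_{i,k-1}$ and
$$y_i^k=\arg\min_{y\in Y_i}\big\{r_i^*(y)-\langle A_iz^{k-1},y\rangle+D_i(y,y_i^{k-1})/\alpha_{i,k}\big\}.\tag{6}$$
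3. Set $x^k=\mathrm{prox}_{\tau_kg}\big(x^{k-1}-\tau_k(v^k+\sum_iA_i^Ty_i^k)\big)$ and $\Delta^k=x^k-x^{k-1}$.
4. Set $z^k=x^k+\frac k{k+1}\Delta^k$ and $V_{i,k}=\big(V_{i,k-1}^2+k^2|A_i\Delta^k|_i^2\big)^{1/2}$.
5. Set $\bar x^k=(S_{k-1}\bar x^{k-1}+kx^k)/S_k$ and $\bar y^k=(S_{k-1}\bar y^{k-1}+ky^k)/S_k$.

**Output:** $(\bar x^K,\bar y^K,x^K)$.

---

If $A_ix^{k-1}$ is stored, an iteration needs one product with each $A_i$ and each $A_i^T$.

In the Euclidean geometry, (6) is a proximal step on $r_i^*$ with stepsize $G_i^2\alpha_{i,k}$. In the entropic geometry, dropping the index $i$, it reads

$$\hat y_j^k=\max\big\{\tfrac1{2n},\ c\,\hat y_j^{k-1}e^{\alpha_k((Az^{k-1})_j+b_j)/2}\big\}.$$

The constant $c$ makes the entries sum to one and is found by sorting.

### 2.3 Non-Strongly Convex $g$

For a known horizon $K$ and any $\rho>0$, we use

$$\tau_k=\frac k{2L+\rho K^2}.\tag{7}$$

Corollary 2 treats an unknown horizon.

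### 2.4 Strongly Convex $g$

If $g$ is $\gamma$-strongly convex with $\gamma>0$, we use

$$\tau_k=\frac k{2L+\gamma(1+S_{k-1})}.\tag{8}$$

## 3 Convergence Analysis

### 3.1 Preliminaries

Let $\varepsilon^k=\nabla f(\tilde x^k)-v^k$, and let $\mathcal F_k$ be generated by $\xi^1,\dots,\xi^k$. The following assumption is in force throughout.

**Assumption 1.** *Almost surely, $\mathbb E[\varepsilon^k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[\|\varepsilon^k\|^2\mid\mathcal F_{k-1}]\le\sigma^2$.*

The dual steps contribute a multiple of $\sum_iV_{i,K}$ to the error. The next lemma bounds this sum by the movement of the primal iterates.

**Lemma 1.** *Let $N_1,\dots,N_p$ be seminorms on $\mathbb R^d$ with $\sum_iN_i(x)\le\Lambda\|x\|$ for all $x$. Then for all $u_1,\dots,u_K\in\mathbb R^d$,*

$$\sum_{i=1}^p\Big(\sum_{k=1}^KN_i(u_k)^2\Big)^{1/2}\le\sqrt\chi\,\Lambda\Big(\sum_{k=1}^K\|u_k\|^2\Big)^{1/2}\tag{9}$$

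*with $\chi=3+\log\min\{K,p\}$. If every $N_i$ has the form $\|T_i\,\cdot\|$ for a matrix $T_i$, then (9) holds with $\chi=\pi/2$. For general seminorms and $K=p=2^\ell$, one needs $\chi\ge(2+\ell)/8$.*

Accordingly, define

$$\Gamma\triangleq\begin{cases}\sqrt\pi\,\Lambda&\text{if all geometries are Euclidean, with }\Omega=2,\\[2pt] \sqrt{\Omega(3+\log\min\{K,p\})}\;\Lambda&\text{otherwise.}\end{cases}\tag{10}$$

Lemma 1 is proved in Section S-1. Theorems 1 and 2 are proved in Sections S-2 and S-3, and Corollaries 1 and 2 follow by substitution.

### 3.2 Non-Strongly Convex $g$

**Theorem 1.** *Run Algorithm 1 with (7). For $R>0$, let $X=\{x\in\operatorname{dom}g:\|x-x^0\|\le R\}$ and*

$$\Psi_K\triangleq\frac{2LR^2+2\delta}{K^2}+\rho R^2+\frac{8\Gamma^2+2K\sigma^2}{\rho K^2}.$$

*Then $\mathbb E[P(\bar x^K)]-P(x)\le\Psi_K$ for every $x\in X$. Moreover, the primal-dual gap satisfies*

$$\mathbb E\Big[P(\bar x^K)-\inf_{x\in X}\mathcal L(x,\bar y^K)\Big]\le\Psi_K+\frac{2\sigma R}{\sqrt K}.$$

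**Corollary 1.** *Let $x^*$ minimize $P$, with $\|x^*-x^0\|\le R$. If $\rho=\sqrt{8\Gamma^2+2K\sigma^2}/(KR)>0$, then*

$$\mathbb E[P(\bar x^K)]-P(x^*)\le\frac{2LR^2+2\delta}{K^2}+\frac{6\Gamma R}K+\frac{3\sigma R}{\sqrt K}.\tag{11}$$

*In particular, if every $Y_i$ is a Euclidean ball with its tight Euclidean geometry, the middle term is at most $11\,\mathrm{Lip}(H)R/K$.*

*Remark 1.* The parameter $\delta$ may be arbitrarily small. By (5), the bound (11) with Euclidean geometries is never worse in order than (2), whether or not they are tight. The order $\mathrm{Lip}(H)R/K$ is optimal for deterministic methods based on matrix-vector products, already for $H(x)=\|Ax-b\|$ [6].

### 3.3 Strongly Convex $g$

**Theorem 2.** *Let $g$ be $\gamma$-strongly convex, and run Algorithm 1 with (8). For every $K\ge1$ and $x\in\operatorname{dom}g$,*

$$\mathbb E\Big[P(\bar x^K)-P(x)+\frac\gamma2\|x^K-x\|^2\Big]\le\frac{(2L+\gamma)\|x-x^0\|^2+2\delta}{K^2}+\frac{24\Gamma^2}{\gamma K^2}+\frac{6\sigma^2}{\gamma K}.$$

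The choice of $\rho$ in Corollary 1 involves $\Lambda$, which can be hard to compute. Theorem 2 lets us avoid it for non-strongly convex $g$ as well.

**Corollary 2.** *Let $g$ be convex, $\|x^*-x^0\|\le R$ and $\epsilon>0$. Set $\gamma=\epsilon/R^2$ and $\delta=\epsilon$. Run Algorithm 1 with (8), replacing $g$ by $g+\frac\gamma2\|\cdot-x^0\|^2$. Then for all $K\ge1$,*

$$\mathbb E[P(\bar x^K)]-P(x^*)\le\frac\epsilon2+\frac{2LR^2+3\epsilon}{K^2}+\frac{24\Gamma^2R^2}{\epsilon K^2}+\frac{6\sigma^2R^2}{\epsilon K}.$$

The error is therefore at most $\epsilon$ whenever $K$ exceeds a universal multiple of $1+R\sqrt{L/\epsilon}+\Gamma R/\epsilon+\sigma^2R^2/\epsilon^2$. The stepsizes use none of $K$, $\Lambda$, $B$ and $\sigma$.

*Remark 2.* Constraints are allowed in $g$, but the $r_i$ must be Lipschitz. Bounds in terms of the distance to a dual solution, such as [1, Theorem 2(ii)], also cover indicator terms. Our results do not imply those bounds.

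## 4 Extensions

### 4.1 Maxima of Affine Functions

The logarithm in (9) cannot be removed for general seminorms. For maxima, a small change to the dual step avoids (9) altogether.

Let every $r_i$ have the form $\max_{j\in[n]}(u_j+b_{i,j})$, with the entropic geometry. Define $w_i^0=0\in\mathbb R^n$, $W_{i,0}=\delta/(p(\Omega+2))$ and

$$w_{i,j}^k=k^2\big((A_i\Delta^k)_j-(A_i\Delta^k)_1\big)^2,\qquad W_{i,k}=\Big(W_{i,0}^2+\max_{j\in[n]}\sum_{t=1}^kw_{i,j}^t\Big)^{1/2}.$$

In (6), take $\alpha_{i,k}=k/W_{i,k-1}$ and replace $A_iz^{k-1}$ by $A_iz^{k-1}-w_i^{k-1}/(2kW_{i,k-1})$.

**Theorem 3.** *For the modified algorithm, Theorems 1 and 2, the bound (11) and Corollary 2 hold with*

$$\Gamma=\sqrt{2\pi}\,\big(1+2\log(2n)\big)\,\mathrm{Lip}(H).$$

The proof is in Section S-4.

### 4.2 Black-Box Non-Smooth Terms

The model of [1] assumes only that proximal operators can be evaluated. We show that this does not suffice for the rate $\mathrm{Lip}(H)/K$.

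Let $f=g=0$ and $A_i=I$. In one *round*, an algorithm chooses $p$ points $x_i$ and stepsizes $t_i>0$ as arbitrary functions of earlier answers. It then receives $r_i(x_i)$ and $\mathrm{prox}_{t_ir_i}(x_i)$ for all $i$.

**Theorem 4.** *Let $p\ge4$, $K\ge1$, $d\ge3pK$ and $\Lambda_0,R>0$. For every deterministic algorithm with $K$ rounds, there are convex $(\Lambda_0/\sqrt p)$-Lipschitz functions $r_1,\dots,r_p$ on $\mathbb R^d$ with the following properties. Their sum $H$ is $\Lambda_0$-Lipschitz and has a minimizer of norm at most $R$, and the output $\hat x$ satisfies*

$$H(\hat x)-\min H\ge\frac{\Lambda_0R}{23}\min\Big\{\frac{\sqrt p}K,\frac1{\sqrt K}\Big\}.$$

**Corollary 3.** *Let $B,G,\Lambda_0,R>0$ with $BG\ge2\Lambda_0$, and let $K\ge1$. There is a matrix $A$ with $\|A\|=B$ for which the following holds. For every deterministic algorithm that knows $A$ and makes $K$ proximal queries to $h$, there is a convex $G$-Lipschitz $h$ such that $H=h\circ A$ is $\Lambda_0$-Lipschitz, has a minimizer of norm at most $R$, and*

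$$H(\hat x)-\min H\ge\frac R{26}\min\Big\{\frac{BG}K,\frac{\Lambda_0}{\sqrt K}\Big\}.$$

Both statements are proved in Section S-5.

*Remark 3.* Both bounds are attained up to constants. Corollary 1 with Euclidean geometries gives the first branch of each minimum. For the second, let $y=(Ax-\mathrm{prox}_{th}(Ax))/t$. Then $A^Ty$ is a $2tG^2$-subgradient of $H$ at $x$, so its norm is at most $\mathrm{Lip}(H)$. The subgradient method with these vectors and small $t$ gives the second branch.

*Remark 4.* The hard function is a sum of maxima of at most $K+2$ affine functions. If each maximum is presented as its own term, Theorem 3 gives error $O(\Lambda_0R\log(K+1)/K)$. With exact proximal operators of the grouped terms and $p\ge K$, the error is of order $\Lambda_0R/\sqrt K$. We do not prove a lower bound for randomized algorithms.

## 5 Applications

We evaluate the constants for the regularizers used in [1]. These are comparisons of guarantees, and we report no experiments.

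### 5.1 Graph-Guided and Fused Lasso

For a graph with edge set $E$, let $H(x)=\sum_{\{u,v\}\in E}|x_u-x_v|$. Since $H(x)\le\sum_u\deg(u)|x_u|$,

$$\Lambda^2\le\sum_u\deg(u)^2,\qquad\text{whereas}\qquad(BG)^2\ge|E|\max_u\deg(u).$$

On a path, which gives the fused lasso, the two have the same order. Now join one vertex of a $d$-vertex path to $\lfloor\sqrt d\rfloor$ others. Then $\Lambda=O(\sqrt d)$, while $BG$ has order $d^{3/4}$. A polynomial gap thus occurs even when all terms are normalized identically.

### 5.2 Overlapping Group Lasso

Let $H(x)=\sum_i\lambda_i\|x_{\mathcal G_i}\|$ with $\lambda_i>0$. Subgradients of disjoint groups are orthogonal, so

$$\Lambda^2\le\sum_{i,j:\ \mathcal G_i\cap\mathcal G_j\ne\emptyset}\lambda_i\lambda_j.$$

In contrast, $(BG)^2$ equals $\sum_i\lambda_i^2$ times the largest number of groups sharing a coordinate. That bound charges every group for the worst overlap.

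## Supplemental Material

### S-1 Proof of Lemma 1

**Euclidean case.** Let $u=\sum_k\zeta_ku_k$ with independent standard Gaussians $\zeta_k$. Then $N_i(u)^2$ has the law of $\sum_j\lambda_j\zeta_j^2$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=\sum_kN_i(u_k)^2$. Concavity of the square root and $\mathbb E|\zeta_j|=\sqrt{2/\pi}$ give

$$\mathbb E N_i(u)\ge\sqrt{2/\pi}\,\Big(\sum_kN_i(u_k)^2\Big)^{1/2}.$$

Sum over $i$ and use $\sum_i\mathbb EN_i(u)\le\Lambda\,\mathbb E\|u\|\le\Lambda(\sum_k\|u_k\|^2)^{1/2}$.

**General case.** Discard zero vectors, and rescale so that the numbers $q_k=\|u_k\|^2$ sum to one. The left side of (9) depends only on the point

$$\sum_kq_k\big(N_i(u_k/\|u_k\|)^2\big)_{i\in[p]}\in\mathbb R^p.$$

By Carathéodory's theorem, we may therefore assume that there are $K'\le\min\{K,p+1\}$ vectors.

For independent uniform signs $s_k$ and any seminorm $N$, Jensen's inequality gives $\max_kN(w_k)\le\mathbb E_sN(\sum_ks_kw_k)$. Apply this with $w_k=u_k/\sqrt{E_k}$, where the $E_k$ are independent exponential variables of mean one. Summing over $i$ yields

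$$\sum_i\max_k\frac{N_i(u_k)}{\sqrt{E_k}}\le\Lambda\Big(\sum_kX_k\Big)^{1/2},\qquad X_k\triangleq\frac{q_k}{E_k}.\tag{12}$$

The variable $\min_kE_k/N_i(u_k)^2$ is exponential with rate $\sum_kN_i(u_k)^2$, and $\mathbb E[E_1^{-1/2}]=\sqrt\pi$. So the left side of (12) has expectation $\sqrt\pi$ times the left side of (9).

For the right side, the bound $\Pr(X_k>t)\le\min\{1,q_k/t\}$ gives

$$\mathbb E\min\{X_k,1\}\le q_k+q_k\log\frac1{q_k},\qquad\mathbb E\sqrt{(X_k-1)_+}\le\int_0^\infty\frac{q_k\,dt}{1+t^2}=\frac{\pi q_k}2.$$

By subadditivity and concavity of the square root, $\mathbb E(\sum_kX_k)^{1/2}\le\sqrt{1+\log K'}+\pi/2$. Finally, $(a+b)^2/\pi\le a^2+b^2/(\pi-1)$ shows that

$$\frac{\big(\sqrt{1+\log K'}+\pi/2\big)^2}\pi\le2.16+\log K'\le3+\log\min\{K,p\}.$$

**Sharpness.** We use the dyadic maximal function. Let $d=K=p=2^\ell$ and $N_i(x)=\max_{I\ni i}\|x_I\|/\sqrt{p|I|}$, where $I$ ranges over the dyadic intervals of $[p]$.

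The set $\{i:N_i(x)>t\}$ is a disjoint union of dyadic intervals with $|I|<\|x_I\|^2/(pt^2)$. Its size is therefore at most $\min\{p,\|x\|^2/(pt^2)\}$. Integrating over $t$ gives $\sum_iN_i(x)\le2\|x\|$.

For the standard basis vectors, $\sum_kN_i(e_k)^2=(1+\ell/2)/p$ for each $i$. Thus (9) with $\Lambda=2$ forces $4\chi\ge1+\ell/2$. ∎

### S-2 The Dual Steps

For $y\in\operatorname{dom}r_i^*$, define

$$\mathcal R_i(y)\triangleq\sum_{k=1}^Kk\big[\langle A_ix^k,y-y_i^k\rangle-r_i^*(y)+r_i^*(y_i^k)\big],\qquad Q\triangleq\sum_{k=1}^Kk^2\|\Delta^k\|^2.$$

We show that on every sample path, and for all $y_1,\dots,y_p$,

$$\sum_{i=1}^p\mathcal R_i(y_i)\le\delta+2\Gamma\sqrt Q.\tag{13}$$

Fix a term, drop its index, and put $a^k=kA\Delta^k$ and $a^0=0$.

**Lemma S-1.** *Let $0<\eta_1\le\dots\le\eta_{K+1}$, and let $e^0=0,e^1,\dots,e^K$ be arbitrary vectors. Suppose that for each $k\in[K]$, the point $y^k$ minimizes*

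$$kr^*(\cdot)-\langle kAz^{k-1}-e^{k-1},\cdot\rangle+\eta_kD(\cdot,y^{k-1}).$$

*Then, with the convention $y^{K+1}=y$,*

$$\mathcal R(y)\le\Omega\eta_{K+1}+\sum_{k=1}^K\Big[\langle a^k,y^{k+1}-y^k\rangle-\eta_{k+1}D(y^{k+1},y^k)+\langle e^k,y-y^{k+1}\rangle\Big].\tag{14}$$

*Proof.* We have $kA(x^k-z^{k-1})=a^k-a^{k-1}$. By optimality of $y^k$ and the Bregman three-point identity, the $k$-th summand of $\mathcal R(y)$ is at most

$$\langle a^k-a^{k-1}+e^{k-1},y-y^k\rangle+\eta_k\big[D(y,y^{k-1})-D(y,y^k)-D(y^k,y^{k-1})\big].$$

Summation by parts turns the inner products into $\sum_k[\langle a^k,y^{k+1}-y^k\rangle+\langle e^k,y-y^{k+1}\rangle]$. Since $\eta_k$ is nondecreasing and $D\le\Omega$,

$$\sum_{k=1}^K\eta_k\big[D(y,y^{k-1})-D(y,y^k)\big]\le\Omega\eta_{K+1}-\eta_{K+1}D(y^{K+1},y^K).$$

Dropping $-\eta_1D(y^1,y^0)$ gives (14). ∎

Algorithm 1 corresponds to $e^k=0$ and $\eta_k=V_{k-1}/\sqrt\Omega$. By (3) and Young's inequality, the $k$-th bracket in (14) is at most

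$$\frac{|a^k|^2}{2\eta_{k+1}}=\sqrt\Omega\,\frac{V_k^2-V_{k-1}^2}{2V_k}\le\sqrt\Omega\,(V_k-V_{k-1}).$$

Restoring the index,

$$\mathcal R_i(y_i)\le2\sqrt\Omega\,V_{i,K}\le\frac\delta p+2\sqrt\Omega\Big(\sum_k|A_i(k\Delta^k)|_i^2\Big)^{1/2}.$$

Lemma 1 with $N_i=|A_i\cdot|_i$ and $u_k=k\Delta^k$ now gives (13), because $\Gamma=\sqrt{\Omega\chi}\,\Lambda$.

### S-3 Proofs of Theorems 1 and 2

Let $M_k=k/\tau_k$. Under (7) set $\gamma=0$, and under (8) set $\rho=\gamma/3$. Since $1+S_{k-1}\ge k^2/3$, both rules satisfy

$$M_{k+1}=M_k+\gamma k,\qquad M_k\ge2L+\rho k^2\qquad(k\in[K]).\tag{15}$$

Fix $x\in\operatorname{dom}g$. We have $\bar x^k-\tilde x^k=k\Delta^k/S_k$ and $k^2/S_k\le2$. Smoothness and convexity of $f$, both applied at $\tilde x^k$, give

$$S_kf(\bar x^k)-S_{k-1}f(\bar x^{k-1})-kf(x)\le k\langle\nabla f(\tilde x^k),x^k-x\rangle+L\|\Delta^k\|^2.$$

After multiplication by $k$, the primal subproblem is $M_{k+1}$-strongly convex. Hence

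$$k\Big[g(x^k)-g(x)+\Big\langle v^k+\sum_iA_i^Ty_i^k,\,x^k-x\Big\rangle\Big]\le\frac{M_k}2\big(\|x-x^{k-1}\|^2-\|\Delta^k\|^2\big)-\frac{M_{k+1}}2\|x-x^k\|^2.$$

Add these two inequalities, sum over $k$, and add (13). Then apply (15), and Jensen's inequality to $g$ and the $r_i^*$. The result is

$$\begin{aligned}&S_K\big[\mathcal L(\bar x^K,y)-\mathcal L(x,\bar y^K)\big]+\frac{M_{K+1}}2\|x-x^K\|^2\\&\qquad\le\frac{M_1}2\|x-x^0\|^2+\delta+2\Gamma\sqrt Q-\frac\rho2Q+\sum_kk\langle\varepsilon^k,x^k-x\rangle.\end{aligned}$$

The term $-\rho Q/2$ absorbs the two contributions that involve $\Delta^k$:

$$2\Gamma\sqrt Q\le\frac{4\Gamma^2}\rho+\frac{\rho Q}4,\qquad\sum_kk\langle\varepsilon^k,\Delta^k\rangle\le\frac1\rho\sum_k\|\varepsilon^k\|^2+\frac{\rho Q}4.$$

Taking the supremum over $y$, we obtain on every sample path

$$\begin{aligned}&S_K\big[P(\bar x^K)-\mathcal L(x,\bar y^K)\big]+\frac{M_{K+1}}2\|x-x^K\|^2\\&\qquad\le\frac{M_1}2\|x-x^0\|^2+\delta+\frac{4\Gamma^2+\sum_k\|\varepsilon^k\|^2}\rho+\sum_kk\langle\varepsilon^k,x^{k-1}-x\rangle.\end{aligned}\tag{16}$$

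The iterates are square integrable by induction, since the $y_i^k$ are bounded, $\nabla f$ is Lipschitz and proximal maps are nonexpansive. For fixed $x$, the last sum therefore has mean zero.

Now use $\mathcal L(x,\bar y^K)\le P(x)$, $M_{K+1}\ge\gamma S_K$ and $S_K\ge K^2/2$. With $M_1=2L+\rho K^2$, this proves the first claim of Theorem 1. With $M_1=2L+\gamma$ and $\rho=\gamma/3$, it proves Theorem 2.

For the gap, take the supremum over $x\in X$ in (16). The last sum is at most

$$\sum_kk\langle\varepsilon^k,x^{k-1}-x^0\rangle+R\,\Big\|\sum_kk\varepsilon^k\Big\|.$$

Its expectation is at most $R\sigma K^{3/2}$. Dividing by $S_K$ gives the additional term $2\sigma R/\sqrt K$. ∎

### S-4 Proof of Theorem 3

Section S-3 uses the dual steps only through (13), so it suffices to prove (13) with the new $\Gamma$. Fix a term and drop its index. Lemma S-1 applies with $\eta_k=W_{k-1}$ and $e^k=w^k/(2W_k)$.

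For $b,b'>0$ and $|s|\le1/2$,

$$s(b-b')-\Big(b\log\frac b{b'}-b+b'\Big)\le b\big(s-\log(1+s)\big)\le bs^2,\tag{17}$$

because the left side is maximized at $b'=b/(1+s)$.

Put $c_j^k=a_j^k-a_1^k$. Then $w_j^k=(c_j^k)^2$ and $|c_j^k|\le W_k$. The entries of $y^{k+1}-y^k$ sum to zero, so $\langle a^k,y^{k+1}-y^k\rangle=2\langle c^k,\hat y^{k+1}-\hat y^k\rangle$.

Apply (17) with $s=c_j^k/(2W_k)$, $b=\hat y_j^{k+1}$ and $b'=\hat y_j^k$. Summing over $j$ and multiplying by $4W_k$ gives

$$\langle a^k,y^{k+1}-y^k\rangle-W_kD(y^{k+1},y^k)\le\langle w^k,\hat y^{k+1}\rangle/W_k.$$

Also $\langle e^k,y-y^{k+1}\rangle=\langle w^k,\hat y-\hat y^{k+1}\rangle/W_k$. The terms in $\hat y^{k+1}$ cancel, and (14) becomes

$$\mathcal R(y)\le\Omega W_K+\sum_j\hat y_j\sum_k\frac{w_j^k}{W_k}\le(\Omega+2)W_K.$$

The last step uses $W_k^2\ge\sum_{t\le k}w_j^t$, which implies $\sum_kw_j^k/W_k\le2(\sum_kw_j^k)^{1/2}$.

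Let $u=\sum_k\zeta_kk\Delta^k$, where the $\zeta_k$ are auxiliary independent standard Gaussians. For every $i$ and $j$,

$$\Big(\sum_kw_{i,j}^k\Big)^{1/2}=\sqrt{\pi/2}\;\mathbb E_\zeta\big|(A_iu)_j-(A_iu)_1\big|\le\sqrt{2\pi}\;\mathbb E_\zeta|A_iu|_i.$$

Maximize over $j$, sum over $i$, and use (4) and $\mathbb E_\zeta\|u\|\le\sqrt Q$. This gives

$$\sum_iW_{i,K}\le\frac\delta{\Omega+2}+\sqrt{2\pi}\,\mathrm{Lip}(H)\sqrt Q.$$

Since $\Omega+2=2(1+2\log(2n))$, inequality (13) follows. ∎

### S-5 Proofs of Theorem 4 and Corollary 3

**Construction.** Set

$$q=\lfloor p/4\rfloor,\quad n=\min\{q,K+1\},\quad T=\lceil(K+1)/n\rceil,\quad N=nT,\quad a=\frac{\Lambda_0}{\sqrt{8T}}.$$

Then $K+1\le N\le3K$ and $p\le7q$.

The variables are $s,u^1,\dots,u^q\in\mathbb R^N$, and $s_0\triangleq R/\sqrt N$ is a constant. We say that $s_j,u_j^1,\dots,u_j^q$ have *level* $j$. For a block $J\in\{0,\dots,T-1\}$ and an index $Jn<j\le(J+1)n$, define

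$$\ell_j(s,u)=s_{Jn}-s_j+u_j+2\sum_{Jn<t<j}u_t,\qquad\phi_J=\max\Big\{0,\ \max_{Jn<j\le(J+1)n}\ell_j\Big\}.$$

For each $l\in[q]$, each sign $\varsigma=\pm1$ and each parity $\nu\in\{0,1\}$, take the term

$$r_{l,\varsigma,\nu}=\frac a{2q}\sum_{J\equiv\nu\ (\mathrm{mod}\ 2)}\phi_J(s,\varsigma u^l).$$

The remaining $p-4q$ terms are zero. Let $H$ be the sum of all terms.

**Lipschitz constants.** A subgradient of $\phi_J$ has an $s$-part of squared norm at most $2$ and a $u$-part of squared norm at most $4n-3$. Blocks of equal parity use disjoint variables. Hence each term has squared Lipschitz constant at most

$$\frac{a^2}{4q^2}\cdot4nT\le\frac{\Lambda_0^2}{8q}\le\frac{\Lambda_0^2}p.$$

Now consider a subgradient of $H$. Each block contributes an $s$-part of norm at most $a\sqrt2$, and each coordinate of $s$ belongs to at most two blocks. So the whole $s$-part has squared norm at most $4a^2T$.

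For each of the $qT$ pairs $(l,J)$, the part in block $J$ of $u^l$ has norm at most $2a\sqrt n/q$. These parts are mutually orthogonal, so they contribute at most $4a^2Tn/q\le4a^2T$. Therefore $\mathrm{Lip}(H)^2\le8a^2T=\Lambda_0^2$.

**Objective values.** We have $H\ge0$. Equality holds at $s=(s_0,\dots,s_0)$ and $u^1=\dots=u^q=0$, a point of norm $R$. By convexity,

$$\tfrac12\big[\phi_J(s,u)+\phi_J(s,-u)\big]\ge\phi_J(s,0)\ge s_{Jn}-s_{(J+1)n}.$$

Summing gives $H\ge a(s_0-s_N)$. At every point with $s_N=0$, it follows that

$$H\ge\frac{\Lambda_0R\sqrt n}{\sqrt8\,N}\ge\frac{\Lambda_0R\sqrt{\min\{p,K\}}}{3\sqrt{56}\,K}\ge\frac{\Lambda_0R}{23}\min\Big\{\frac{\sqrt p}K,\frac1{\sqrt K}\Big\}.\tag{18}$$

**One level per round.** Suppose a point $w$ is supported on levels at most $k$, where $k\ge0$. We claim that its image under any proximal map of any term is supported on levels at most $k+1$.

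The proximal map acts separately on blocks of equal parity, and the sign $\varsigma$ does not affect supports. So it suffices to treat $\mathrm{prox}_{t\phi_J}$ for $t>0$.

If $(J+1)n\le k+1$, the block has no variable above level $k+1$. If $Jn\ge k+1$, all its variables vanish at $w$. In that case $w$ minimizes $\phi_J$ and does not move.

In the remaining case, $Jn\le k$ and $k+1<(J+1)n$. Let $\phi'=\max\{0,\ell_{Jn+1},\dots,\ell_{k+1}\}$ and $w'=(s',u')=\mathrm{prox}_{t\phi'}(w)$. Then $w'$ is supported on levels at most $k+1$.

The vector $(w-w')/t$ is a convex combination of gradients of the pieces of $\phi'$. Only $\ell_{k+1}$ involves level $k+1$, and it does so through $-s_{k+1}+u_{k+1}$. Hence $s'_{k+1}+u'_{k+1}=0$. For every $j>k+1$ in the block,

$$\ell_j(w')-\ell_{k+1}(w')=s'_{k+1}+u'_{k+1}=0.$$

Thus $\phi_J(w')=\phi'(w')$. Since $\phi_J\ge\phi'$ everywhere, we conclude that $w'=\mathrm{prox}_{t\phi_J}(w)$. This proves the claim.

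**Resisting oracle.** We give the algorithm the functions $r\circ U^T$, where $U\in\mathbb R^{d\times N(q+1)}$ has orthonormal columns. This preserves the Lipschitz constants and the norm of the minimizer above. Moreover,

$$\mathrm{prox}_{t(r\circ U^T)}(x)=x+U\big(\mathrm{prox}_{tr}(U^Tx)-U^Tx\big).$$

After seeing the queries of round $k$, choose the columns of level $k$ orthogonal to all earlier columns and to all queries made so far. After seeing $\hat x$, choose the remaining columns orthogonal to the earlier columns, to all queries and to $\hat x$. There is room for these choices because $N(q+1)+pK+1\le3pK\le d$.

For a query $x$ in round $k$, the vector $U^Tx$ is supported on levels at most $k-1$. By the claim, the answer depends only on columns of level at most $k$, which have already been chosen. All answers are therefore consistent with the final $U$.

Since $N>K$, the coordinate $s_N$ of $U^T\hat x$ is zero. Inequality (18) proves Theorem 4. ∎

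**Proof of Corollary 3.** Let $p=\lfloor(BG/\Lambda_0)^2\rfloor\ge4$ and $d=3pK$. Define

$$Ax=\frac B{\sqrt p}(x,\dots,x),\qquad h(w)=\sum_{i=1}^pr_i\Big(\frac{\sqrt p}Bw_i\Big).$$

Then $\|A\|=B$ and $h\circ A=\sum_ir_i$. A proximal query to $h$ is answered by one round of queries to the $r_i$, so Theorem 4 applies. For the functions it provides, $\mathrm{Lip}(h)\le\sqrt p\,\Lambda_0/B\le G$. Finally, $\sqrt p\,\Lambda_0\ge\sqrt{4/5}\,BG$ and $23\sqrt{5/4}<26$. ∎
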